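\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Qt}{\widetilde{Q}}

\title{A Short Proof of the Error Bound for Hybrid Value Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid Value Estimation (HVE) evaluates a policy by adding a learned model's value function to a few steps of logged rewards. Jin, Liu, Jiang and Yu bound its error by a variance term, a policy divergence term and a discounted model term. In this paper, we obtain their bound from one telescoping sum, with smaller constants and without importing any model-based error bound. The proof covers every step length and discount factor for the estimator that their proof analyzes, under the hypotheses that it implicitly uses. This qualification is necessary: the estimator displayed in their main text is a different one, and two-state examples show that the printed bound is false for it. The same short argument gives a corrected bound for that estimator.
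\end{abstract}

\section{Introduction}

Offline reinforcement learning has two sources of information about the value of a policy. Logged trajectories obey the true dynamics but follow another policy. Model rollouts follow the right policy but obey inexact dynamics. Hybrid Value Estimation (HVE), due to Jin et al.~\cite{hve}, uses the former up to a step length $H$ and the latter afterwards. Their main result, \cite[Thm.~3.2]{hve}, bounds the mean absolute error of the combination.

The proof in~\cite{hve} handles the two biases separately. For the logged part, it decomposes state distributions according to whether the two policies have disagreed. For the model part, it quotes a theorem of Janner et al.~\cite{mbpo}, which has its own sequence of perturbation lemmas. We replace both arguments by one observation. Every rollout involved contains a common piece of the behavior process, so two expected rewards can differ only through the mass missing from that piece. The missing mass telescopes into one-step errors along behavior trajectories.

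The statement needs care, because~\cite{hve} uses two estimators. Its appendix evaluates the model at a state reached by the \emph{target} policy, whereas its Eq.~(3) evaluates the model at a \emph{logged} state. For the first, Thm.~\ref{thm_main} proves the whole claimed inequality, with the implicit hypotheses written out. For the second, the claim as printed is false (Prop.~\ref{prop_false}), and Thm.~\ref{thm_logged} gives a correction. The complete proof of Thm.~\ref{thm_main} is Appx.~\ref{app_main}.

\section{Background and Related Work}

Consider a Markov decision process (MDP) with standard Borel state and action spaces, dynamics $T$ and discount factor $\gamma\in(0,1)$. Rewards lie in $[0,\Rm]$ and have mean $r(s,a)$. Let $\pi_\beta$ be the behavior policy, $\pi$ the target policy and $\Th$ the learned dynamics. Both $\pi$ and $\Th$ may depend on the dataset $\D$. As in~\cite{hve}, the model uses the true reward function.

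We work with three Markov kernels on pairs $x=(s,a)$:
\[
B=T\pi_\beta,\qquad P=T\pi,\qquad \Ph=\Th\pi ,
\]
where $(T\pi)(ds'\,da'|x)=T(ds'|x)\,\pi(da'|s')$. A kernel $K$ acts on functions by $Kg(x)=\int g(y)K(dy|x)$. The true and model value functions of $\pi$ are
\[
Q=\sum_{t\ge0}\gamma^tP^tr,\qquad \Qh=\sum_{t\ge0}\gamma^t\Ph^tr .
\]
For distributions $p,q$, the measure $p\wedge q$ has the minimum of their densities as its density. Its mass is $1-\TV(p,q)$. We write $\|g\|_\nu=\E_\D\E_{x\sim\nu}|g(x)|$.

\textbf{Model-based Error Bounds.} Bounds on $Q-\Qh$ go back to the simulation lemma of Kearns and Singh~\cite{ks}. Janner et al.~\cite{mbpo} measure model error along behavior trajectories and bound policy divergence uniformly. Fan and Ramadge~\cite{fr} split the error into three terms and bound them by a contraction argument. We use none of these results.

\textbf{Overlap and Coupling.} The closest technique is that of Lobel and Parr~\cite{lp}, who track the overlap of two Markov chains to obtain a tight simulation lemma under uniform errors. They credit related machinery to Jiang et al.~\cite{jst}. Charging the first disagreement to a reference trajectory is familiar from Ross and Bagnell~\cite{rb}, and couplings of this kind appear in~\cite{trpo} and~\cite[Appx.~D.3]{zhu}. Our lemma is a variant of these ideas. It includes the behavior kernel in the overlap even when neither rollout follows it, so that one estimate covers both biases under averaged errors.

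\textbf{Multi-step Returns.} Feinberg et al.~\cite{mve} analyze the arrangement in which model steps come first. Rowland et al.~\cite{rdm} study the bias and variance of uncorrected multi-step returns, which form the logged part of HVE. We know of no later proof or correction of the bound in~\cite{hve}.

\section{Bounding Value Estimation Error by a Common Overlap}\label{sec_theory}

In this section, we fix the estimators and hypotheses and state the bounds. Let $\mu$ be the data distribution of the starting pair $x$. The dataset contains $n\ge1$ independent behavior trajectories from $x$, and $J_\D(x)$ is the average of their discounted returns over steps $0,\dots,H$. Thus
\[
\E_\D J_\D=\sum_{t=0}^H\gamma^tB^tr,\qquad\text{and we set}\qquad
\sigma_H=\E_{x\sim\mu}\sqrt{\mathbb V(J_\D(x))}.
\]
The bound of~\cite[Thm.~3.2]{hve} for a hybrid estimator $\Qt$ reads
\begin{equation}\label{eq_hve}
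\|Q-\Qt\|_\mu\le \sigma_H+f(H)\Rm\epsilon_\pi+\gamma^{H+1}\epsilon_{M,\widehat M},
\end{equation}
where
\begin{align*}
f(H)&=\frac{1-\gamma^{H+1}}{(1-\gamma)^2}-\frac{(H+1)\gamma^{H+1}}{1-\gamma}=\sum_{t=0}^H(t+1)\gamma^t,\\
\epsilon_{M,\widehat M}&=\frac{2\gamma\Rm(2\epsilon_\pi+\epsilon_m)}{(1-\gamma)^2}+\frac{4\Rm\epsilon_\pi}{1-\gamma}
=\frac{\Rm(4\epsilon_\pi+2\gamma\epsilon_m)}{(1-\gamma)^2}.
\end{align*}
The pair $x$ is left free in the variance term of~\cite{hve}; we average over it, as on the left side.

There are three candidates for $\Qt$:
\begin{align}
\Qt_P&=J_\D+\gamma^{H+1}P^{H+1}\Qh,\\
\Qt_B&=J_\D+\gamma^{H+1}B^HP\Qh,\\
\Qt_\D&=J_\D+\frac{\gamma^{H+1}}{n}\sum_{i=1}^n\widehat V(s^i_{H+1}).
\end{align}
Here $\widehat V(s)=\E_{a\sim\pi(\cdot|s)}\Qh(s,a)$, and $s^i_{H+1}$ is the endpoint of the $i$th trajectory. The proof in~\cite[Appx.~A.1]{hve} concerns $\Qt_P$. Eq.~(3) of~\cite{hve} is $\Qt_\D$, and it becomes $\Qt_B$ if the endpoint is averaged exactly.

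The constants $\epsilon_m$ and $\epsilon_\pi$ bound averages of the one-step errors
\[
e_m(x)=\TV\big(T(\cdot|x),\Th(\cdot|x)\big),\qquad
e_\pi(x)=\E_{s'\sim T(\cdot|x)}\TV\big(\pi(\cdot|s'),\pi_\beta(\cdot|s')\big).
\]

\begin{definition}
A distribution $\nu$ on pairs is \emph{admissible} if these bounds hold at each step of a behavior trajectory started from $\nu$, that is, if $\|B^te_m\|_\nu\le\epsilon_m$ and $\|B^te_\pi\|_\nu\le\epsilon_\pi$ for all $t\ge0$.
\end{definition}

For stationary data ($\mu B=\mu$), admissibility of $\mu$ says exactly that the two errors averaged over the data distribution are at most $\epsilon_m$ and $\epsilon_\pi$. If the errors are bounded uniformly, every distribution is admissible. The proof in~\cite{hve} uses the error bounds at every time step, and it applies the theorem of~\cite{mbpo} at the endpoint distribution $\mu P^{H+1}$. We state both uses as hypotheses.

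\begin{theorem}\label{thm_main}
Let $H\ge-1$, and let $\mu$ and $\mu P^{H+1}$ be admissible. Then
\[
\|Q-\Qt_P\|_\mu\le\sigma_H+\Rm\epsilon_\pi\sum_{t=0}^Ht\gamma^t
+\gamma^{H+1}\,\frac{\gamma\Rm(\epsilon_\pi+\epsilon_m)}{(1-\gamma)^2}.
\]
In particular, $\Qt_P$ satisfies Eq.~\eqref{eq_hve}.
\end{theorem}

The next theorem assumes nothing about $\mu P^{H+1}$, and it covers logged endpoints.

\begin{theorem}\label{thm_logged}
Let $H\ge0$, and let $\mu$ be admissible. For $\Qt\in\{\Qt_P,\Qt_B\}$,
\begin{equation}\label{eq_sharp}
\|Q-\Qt\|_\mu\le\sigma_H+c_H\Rm\epsilon_\pi+\frac{\gamma^{H+2}\Rm\epsilon_m}{(1-\gamma)^2},
\qquad c_H=\frac{\gamma}{(1-\gamma)^2}-\frac{\gamma^{H+1}}{1-\gamma}.
\end{equation}
This implies Eq.~\eqref{eq_hve} whenever
\begin{equation}\label{eq_range}
H\le\frac{3}{1-\gamma}+\gamma^{-(H+1)},
\end{equation}
which holds for every $H$ if $\gamma\le0.98$.

For $\Qt_\D$, Eq.~\eqref{eq_sharp} holds after adding the endpoint sampling error $\Delta=\|\Qt_\D-\Qt_B\|_\mu$ to its right side. If $(\pi,\Th)$ is independent of the $n$ trajectories, then
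\[
\Delta\le\frac{\gamma^{H+1}\Rm}{2(1-\gamma)\sqrt n}.
\]
\end{theorem}

\textbf{Remark 1.} At $H=-1$ we have $J_\D=0$ and $\Qt_P=\Qh$. The model-based bound that~\cite{hve} quotes as its Thm.~3.1 is therefore a consequence of Thm.~\ref{thm_main}.

\textbf{Remark 2.} The coefficient of $\epsilon_m$ in Eq.~\eqref{eq_sharp} is half of that in Eq.~\eqref{eq_hve}. In the independent case, the unused half absorbs $\Delta$ once $2\gamma\epsilon_m\sqrt n\ge1-\gamma$. Under this condition and Eq.~\eqref{eq_range}, the printed bound holds unchanged for $\Qt_\D$ too.

\section{Analysis of the Hypotheses and the Step Length $H$}

We now show that the qualifications in Sec.~\ref{sec_theory} cannot simply be dropped.

\begin{proposition}\label{prop_false}
In each of the following cases, Eq.~\eqref{eq_hve} fails for some two-state MDP with stationary, admissible $\mu$:
\begin{enumerate}
\item[(a)] for $\Qt_\D$ at $H=0$, for any $\gamma$ and $n$, even with $\Th=T$ and $\pi=\pi_\beta$;
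\item[(b)] for $\Qt_B$ and $\Qt_\D$, at any $(\gamma,H)$ that violates Eq.~\eqref{eq_range};
\item[(c)] for $\Qt_P$ at $\gamma=0.99$ and $H=400$;
\item[(d)] for $\Qt_B$ and $\Qt_\D$ at $\gamma=0.999$ and $H=5000$, even with $\Th=T$ and policy divergence at most $\epsilon_\pi$ in every state.
\end{enumerate}
\end{proposition}

By (a), the variance of $J_\D$ does not account for all the sampling error of $\Qt_\D$. By (b) and Thm.~\ref{thm_logged}, Eq.~\eqref{eq_range} is the exact range in which the printed bound is valid for $\Qt_B$. By (c), Thm.~\ref{thm_main} needs a hypothesis beyond admissibility of $\mu$. By (d), even uniform error bounds do not extend Thm.~\ref{thm_main} to logged endpoints.

\section{Conclusion}

In this paper, we derived both bias terms of the HVE bound from one overlap estimate. It proves the inequality of Jin et al., with smaller constants, for the estimator in their proof. For the estimator in their main text, the bound must also account for endpoint sampling, and its policy coefficient is too small for some large $H$. The latter correction does not affect the step lengths $H\le4$ to which their algorithms are capped, since these always satisfy Eq.~\eqref{eq_range}.

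\appendix
\section{Proofs of the Results}

\subsection{Proof of Thm.~\ref{thm_main}}\label{app_main}

\begin{lemma}\label{lem}
Let $\nu$ be admissible, and let $K_1,\dots,K_t\in\{B,P,\Ph\}$, with $\Ph$ chosen $k$ times. Then
\[
\|P^tr-K_1\cdots K_tr\|_\nu\le\Rm(t\epsilon_\pi+k\epsilon_m).
\]
\end{lemma}

\begin{proof}
Let $T_j\in\{T,\Th\}$ be the dynamics of $K_j$, and put $C_j=(T\wedge T_j)(\pi\wedge\pi_\beta)$. This nonnegative kernel lies below each of $P$, $K_j$ and $B$. Hence the Markov kernels $P^t$ and $K_1\cdots K_t$ both dominate $C=C_1\cdots C_t$, and both map $r$ into the interval $[Cr,\;Cr+\Rm(\one-C\one)]$. Therefore, pointwise,
\[
|P^tr-K_1\cdots K_tr|\le\Rm(\one-C\one)
=\Rm\sum_{j=1}^tC_1\cdots C_{j-1}(\one-C_j\one)
\le\Rm\sum_{j=1}^tB^{j-1}(\one-C_j\one).
\]
The transition in $C_j$ loses mass $\TV(T,T_j)$, which is $e_m$ at the $k$ model steps and zero at the others. The action then loses at most $e_\pi$. So $\one-C_j\one\le\TV(T,T_j)+e_\pi$, and admissibility gives the claim.
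\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm_main}]
By the definitions,
\[
Q-\Qt_P=(\E_\D J_\D-J_\D)+\sum_{t=0}^H\gamma^t(P^tr-B^tr)
+\gamma^{H+1}P^{H+1}\sum_{t\ge0}\gamma^t(P^tr-\Ph^tr).
\]
The first term has norm at most $\sigma_H$, by Cauchy--Schwarz at each $x$. Also $\|P^{H+1}g\|_\mu\le\|g\|_{\mu P^{H+1}}$ for every bounded $g$. Applying Lem.~\ref{lem} with $\nu=\mu$ in the first sum and $\nu=\mu P^{H+1}$ in the second gives
\[
\|Q-\Qt_P\|_\mu\le\sigma_H+\Rm\epsilon_\pi\sum_{t=0}^Ht\gamma^t
+\gamma^{H+1}\Rm(\epsilon_\pi+\epsilon_m)\sum_{t\ge0}t\gamma^t .
\]
The last sum is $\gamma/(1-\gamma)^2$. Each term is at most its counterpart in Eq.~\eqref{eq_hve}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm_logged}}

\begin{proof}
If the last kernel in Lem.~\ref{lem} is $P$ or $\Ph$, then $t\epsilon_\pi$ improves to $(t-1)\epsilon_\pi$. Indeed, the proof never uses $C_t\le B$, so we may take $C_t=(T\wedge T_t)\pi$, whose action loses no mass.

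For $K\in\{P,B\}$ we have
\[
Q-\Qt_K=(\E_\D J_\D-J_\D)+\sum_{t=0}^H\gamma^t(P^tr-B^tr)
+\sum_{t>H}\gamma^t\big(P^tr-K^HP\Ph^{\,t-H-1}r\big).
\]
Apply the lemma with $\nu=\mu$, using the improvement when $t>H$:
\[
\|Q-\Qt_K\|_\mu\le\sigma_H+\Rm\epsilon_\pi\Big(\sum_{t\ge0}t\gamma^t-\sum_{t>H}\gamma^t\Big)
+\Rm\epsilon_m\sum_{t>H}(t-H-1)\gamma^t .
\]
Summing the series gives Eq.~\eqref{eq_sharp}.

The coefficient of $\Rm\epsilon_\pi$ in Eq.~\eqref{eq_hve} is $b_H=f(H)+4\gamma^{H+1}/(1-\gamma)^2$, and
\begin{equation}\label{eq_gap}
b_H-c_H=\frac{\gamma^{H+1}}{1-\gamma}\,g_H,\qquad
g_H=\frac{3}{1-\gamma}+\gamma^{-(H+1)}-H .
\end{equation}
The coefficient of $\epsilon_m$ in Eq.~\eqref{eq_hve} is twice ours. So Eq.~\eqref{eq_hve} follows when $g_H\ge0$, which is Eq.~\eqref{eq_range}. Put $u=(H+1)(1-\gamma)$. If $u\le3$, then $g_H\ge0$ is immediate. If $u>3$ and $\gamma\le0.98$, it follows from $e^4>50\ge1/(1-\gamma)$ and
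\[
\gamma^{-(H+1)}\ge e^u\ge e^4(u-3)\ge\frac{u-3}{1-\gamma}=H+1-\frac3{1-\gamma}.
\]

The bound for $\Qt_\D$ is the triangle inequality. In the independent case, condition on $x$, $\pi$ and $\Th$. The $n$ values $\widehat V(s^i_{H+1})$ are then independent, lie in $[0,\Rm/(1-\gamma)]$ and have mean $B^HP\Qh(x)$. Their average has standard deviation at most $\Rm/(2(1-\gamma)\sqrt n)$, which gives the bound on $\Delta$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop_false}}

\begin{proof}
All examples have states $\{0,1\}$ and $\Rm=1$.

(a) Take one action, $r(s)=s$, a uniformly random next state, uniform $\mu$ and $\Th=T$. At $H=0$ we have $\sigma_0=\epsilon_\pi=\epsilon_m=0$, so the right side of Eq.~\eqref{eq_hve} vanishes. However, $\widehat V(s)=s+\gamma/(2(1-\gamma))$, so
\[
\Qt_\D-Q=\gamma\Big(\frac1n\sum_{i=1}^ns_1^i-\frac12\Big),
\]
which is nonzero with positive probability.

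(b) Take actions $\{0,1\}$, and let both the reward and the next state equal the product $sa$. The behavior policy always plays $1$. The target policy plays $1$ with probability $q=1-\epsilon$ in either state. The model always moves to state $1$. The point mass $\mu$ at $(1,1)$ is stationary, and it is admissible with $\epsilon_\pi=\epsilon$ and $\epsilon_m=0$. The data are deterministic, so $\sigma_H=0$ and $\Qt_\D=\Qt_B$. The right side of Eq.~\eqref{eq_hve} is $b_H\epsilon$.

At $(1,1)$ we have $P^tr=q^t$, $B^tr=1$ and $B^HP\Ph^kr=q$ for all $k\ge0$. Hence
\[
\frac{\Qt_B-Q}{\epsilon}=\sum_{t=0}^H\gamma^t\frac{1-q^t}{\epsilon}+\sum_{t>H}\gamma^t\frac{q-q^t}{\epsilon}
\;\longrightarrow\;c_H\qquad(\epsilon\to0),
\]
by dominated convergence, as the $t$th term lies in $[0,t\gamma^t]$. If Eq.~\eqref{eq_range} fails, then $c_H>b_H$ by Eq.~\eqref{eq_gap}. So Eq.~\eqref{eq_hve} fails for small $\epsilon$.

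(c) Use the example in (b). Passing from $\Qt_B$ to $\Qt_P$ removes the term $t=H+1$ from the last display and changes no other term. The limit becomes $c_H-H\gamma^{H+1}$. By Eq.~\eqref{eq_gap}, this exceeds $b_H$ exactly when $g_H+(1-\gamma)H<0$. For $\gamma=0.99$ and $H=400$, that quantity is less than $300+57-400+4<0$.

(d) Use the example in (b) with $\Th=T$. For $t>H$, the numerator $q-q^t$ becomes $q^{t-H}-q^t$. The limit becomes
\[
\sum_{t\ge0}\min(t,H)\gamma^t=c_H-\frac{\gamma^{H+2}}{(1-\gamma)^2}.
\]
This exceeds $b_H$ exactly when $g_H+\gamma/(1-\gamma)<0$. For $\gamma=0.999$ and $H=5000$, that quantity is less than $3000+150-5000+999<0$.
\end{proof}

\end{document}
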